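# Spike Times Are Algebraically Generic: Time Encoding of Low-Rank Signals with Unknown Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrate-and-fire time encoding machine chooses its sampling times from its input. Recovery theorems that assume independently chosen measurements therefore do not apply to it. We remove this obstacle for finite sums of sincs and for periodic bandlimited signals. The inputs must be nonconstant and smaller than the bias, and periodic inputs must emit an irrational mean number of spikes per period. For almost all initial integrator states, we prove that the spikes then provide algebraically independent measurements.

This yields spike-counting conditions for arbitrary algebraic signal models. We apply them to $I$ signals with $K$ coefficients each that are unknown mixtures of $J$ unknown sources. Suppose machine $i$ emits $n_i\ge J$ spikes. Almost every such ensemble is determined if $\sum_i\min(n_i,K)>J(I+K-J)$, and has a continuum of alternatives under the reverse inequality. At equality, the number of complex solutions is a Kostka number. For periodic inputs, identical machines and a sufficiently large bias, we also give a geometrically convergent decoder with polynomial cost per iteration that needs fewer than $J(\sqrt I+\sqrt K)^2+I$ spikes. All results assume exact spike times.

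## I. Introduction

Several observers of one scene learn more if they do not all look at the same moment. Event-based sensors behave this way without being told to, since each one fires when its own input requires it.

Adam, Scholefield and Vetterli [1] quantified the benefit for time encoding machines (TEMs). They considered $I$ signals that are *known* mixtures of $J$ sources with $K$ coefficients each. About $JK$ spikes then replace the $IK$ samples that a common clock would need.

In practice we often know that signals are correlated without knowing how. For an unknown mixture, [1] proposes an algorithm, reports encouraging simulations and leaves the analysis open. It also asks how time encoding extends to other kinds of structure.

Both questions meet the same difficulty. Uniqueness theorems for nonlinear models need measurements in general position with respect to the signal. Spike times are functions of the signal. Once the input is fixed, an entire spike train depends on one number, the initial state of the integrator, so two or more of its spike times cannot have a joint density.

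We show that this one number is nevertheless enough, and we do so in three steps. Throughout, we use the two signal classes of [1] under the assumptions of Section III.

First, we prove that the spikes satisfy no polynomial relation, for almost every initial state (Theorem 1). The reason is the bias. It adds a linear ramp to the integral of the input, and this makes the firing equation transcendental.

Second, we turn this into counting conditions for any algebraic model (Theorem 2). For unknown mixtures, they locate the recovery threshold of almost every ensemble to within one spike, and we count the complex solutions at the threshold (Theorem 3).

Third, we study reconstruction. The algorithm proposed in [1] converges locally down to the threshold (Proposition 5). For periodic inputs and identical machines with a large bias, a different algorithm needs no initial guess and uses a constant multiple of the threshold (Theorem 6).

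## II. Background

We use the integrate-and-fire machine of [1], which goes back to Lazar and Tóth [2].

**Definition 1.** A TEM with parameters $\kappa,\delta,\beta>0$ and input $y$ has a state that grows at rate $(y(t)+\beta)/\kappa$. Whenever the state reaches $\delta$, the time is recorded as a *spike time* and the state is reset to $-\delta$.

For a known mixing matrix with every $J$ rows independent, the count $\sum_i\min(n_i,K)\ge JK$ is due to Pacholska et al. [3] and underlies [1]. That problem is linear.

For a nonlinear algebraic model of dimension $D$, Breiding et al. [4] show that $D+1$ generic linear measurements identify a generic signal. Gesmundo, Grosdos and Uschmajew [5] extend this to any fixed signal and to measurements drawn from an irreducible variety that lies in no hyperplane. Theirs is the closest result to our Theorem 2. Subset inequalities like ours also govern multidegrees of varieties [6], [7]. In all these works, each measurement is chosen freely.

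Low-rank ensembles with unknown mixing have been recovered using random modulation [8] or Gaussian projections of each channel [9]. Those guarantees assume incoherence and do not give exact counts. For entrywise sampling, [10] gives conditions on the sampling pattern. None of these results covers times that depend on the input.

Our main tool is the following form of the Ax–Schanuel theorem.

**Theorem (Ax [11]).** *Let $u_1,\dots,u_n$ be holomorphic on a disc, and suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb C(u_1,\dots,u_n,e^{u_1},\dots,e^{u_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

For sums of sincs we need a version for exponential integrals. We prove it by Ax's method of differential forms; see [12] for a general development of that method. Our decoder adapts the interpolation step that Guruswami and Wang [13] use for folded Reed–Solomon codes. Forbes and Shpilka [14] use related coding ideas for low-rank recovery from designed measurements.

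## III. Problem Setup

Signal $y^{(i)}$, $i=1,\dots,I$, is encoded by a TEM with known parameters $\kappa_i,\delta_i,\beta_i$. We write $\Delta_i=2\kappa_i\delta_i$ and denote the imaginary unit by $\mathrm j$. We assume the following.

**(A1)** $y^{(i)}(t)=c_i\cdot f(t)$, where $c_i$ is row $i$ of an unknown matrix $C\in\mathbb R^{I\times K}$, and $f$ is one of:

- **(A1.a)** $f_k(t)=\dfrac{\sin\Omega(t-\tau_k)}{\pi(t-\tau_k)}$, with known $\Omega>0$ and known distinct $\tau_k$;
- **(A1.b)** $f(t)=(1,\cos t,\sin t,\dots,\cos K_0t,\sin K_0t)$, with $K=2K_0+1$ and the period normalized to $2\pi$.

**(A2)** $\sup_t|y^{(i)}(t)|<\beta_i$.

**(A3)** No $y^{(i)}$ is constant. Under (A1.b), the mean number of spikes per period, $\nu_i=2\pi(\beta_i+c_{i,1})/\Delta_i$, is irrational.

Machine $i$ starts at time $0$ in a state $\zeta_i\in(-\delta_i,\delta_i)$. We set $\theta_i=\kappa_i(\delta_i-\zeta_i)\in(0,\Delta_i)$. The vector $\theta$ is known unless we say otherwise, and "almost every" refers to Lebesgue measure.

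We record the first $n_i$ spikes of machine $i$. With $F(t)=\int_0^tf$, they satisfy
$$\beta_it_{i\ell}+c_i\cdot F(t_{i\ell})=w_{i\ell},\qquad w_{i\ell}:=\theta_i+(\ell-1)\Delta_i.\tag{1}$$

A *model* is an algebraic set $\mathcal M\subset\mathbb C^{I\times K}$ containing $C$. A *solution* is a matrix $C'\in\mathcal M$ whose rows satisfy (1) at the recorded times. Every input in the model that emits the recorded spikes is a solution.

## IV. Algebraic Models: Time Encoding and Reconstruction

### A. Independence of the spikes

To each spike we attach the block of numbers
$$x_{i\ell}=F(t_{i\ell})\in\mathbb R^K\ \text{ under (A1.a)},\qquad x_{i\ell}=e^{\mathrm jt_{i\ell}}\in\mathbb C\ \text{ under (A1.b)}.$$

**Theorem 1.** *Let $C$ satisfy (A1)–(A3), and fix a countable subfield of $\mathbb C$, which may contain the entries of $C$. For almost every $\theta$, the numbers $\theta_1,\dots,\theta_I$ and the entries of all the blocks $x_{i\ell}$, $i\le I$, $\ell\ge1$, are algebraically independent over that field.*

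The proof is in Appendix A.

### B. Conditions for perfect reconstruction

For a set $S$ of machines, define
$$n(S)=\sum_{i\in S}n_i,\qquad d(S)=\dim\{C'\in\mathcal M:\ c'_i=c_i\text{ for all }i\notin S\}.$$
Thus $d(S)$ counts the degrees of freedom that only the machines in $S$ can see.

**Theorem 2.** *Let $C\in\mathcal M$ satisfy (A1)–(A3). For almost every $\theta$, the following hold for all spike counts.*

*(a) If a solution differs from $C$ exactly in the rows of $S$, then $n(S)\le d(S)$. In particular, $C$ is the only solution if $n(S)>d(S)$ for every nonempty $S$.*

*(b) If $n(S)\ge d(S)$ for every $S$, there are finitely many solutions. If $\mathcal M$ is also a linear space, there is only one.*

*For the converse, let $\mathcal M$ be the Zariski closure of the image of a polynomial map $\Phi:\mathbb R^p\to\mathbb R^{I\times K}$. For almost every $\xi$ such that $C=\Phi(\xi)$ satisfies (A1)–(A2), and almost every $\theta$:*

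*(c) If $n(S)<d(S)$ for some $S$, then a continuum of inputs in $\Phi(\mathbb R^p)$ satisfy (A2) and emit the recorded spikes.*

The proof is in Appendix B.

### C. Interpretation

1. **One machine.** A signal in a model of dimension $D$ is determined by $D+1$ spikes. For instance, $s+1$ spikes suffice for $s$ nonzero coefficients at unknown positions.

2. **A clock cannot match this.** Under (A1.b), choose a signal $h\ne0$ that vanishes at $0,P,\dots,(K-2)P$. The signal $y$ and the signals $y+h(\cdot-\varphi)$ lie in a model of dimension at most one. Whatever the offset $\varphi$, the $K-1$ samples at $\varphi,\varphi+P,\dots$ fail to identify $y$ in this model. Two spikes identify it.

3. **Known mixing.** For any known $A\in\mathbb R^{I\times J}$ of rank $J$, we have $d(S)=K(J-\operatorname{rank}A_{S^c})$. When every $J$ rows are independent, part (b) gives the count of [1], [3].

4. **Separable video.** Let pixel $(p,q)$ of an $I_1\times I_2$ array receive $a_pb_qx(t)$, with all three factors unknown and generic. The model has dimension $I_1+I_2+K-2$. View the pixels as edges of a complete bipartite graph. For a proper subset $S$, $d(S)+1$ is the number of components left after deleting $S$. This number is at most $|S|$ when $S\ne\emptyset$ and $I_1,I_2\ge2$. Hence *one spike per pixel* suffices once $(I_1-1)(I_2-1)\ge K$.

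The exceptional set of initial states depends on the input. It cannot be dropped, since identical machines with identical inputs and states emit identical spikes.

## V. Unknown Low-Rank Factorization

### A. Conditions for perfect reconstruction

We now let $C=AB$, where $A\in\mathbb R^{I\times J}$ and $B\in\mathbb R^{J\times K}$ are both unknown and $1\le J<\min(I,K)$ is known. The model is the set of matrices of rank at most $J$. Put
$$D=J(I+K-J),\qquad N=\sum_{i=1}^I\min(n_i,K),\qquad \mu_i=\min(n_i,K)-J.$$

The Kostka number $\mathcal K(\mu)$ counts the fillings of a $J\times(K-J)$ array with $\mu_i$ copies of each $i$, such that rows are nondecreasing and columns are strictly increasing.

**Theorem 3.** *For almost every $(A,B)$ such that $C=AB$ satisfies (A1)–(A2), and almost every $\theta$, the following hold for all spike counts.*

*(a) If some $n_i<J$, or if $N<D$, then a continuum of real rank-$J$ inputs satisfy (A2) and emit the recorded spikes.*

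*(b) If all $n_i\ge J$ and $N>D$, then $C$ is the only solution.*

*(c) If all $n_i\ge J$ and $N=D$, then there are exactly $\mathcal K(\mu)$ complex solutions.*

**Corollary 4.** *If $\theta$ is unknown to the decoder and all $n_i\ge1$, then Theorems 2(a), 2(b) and 3(b) hold with $n_i-1$ in place of $n_i$.*

Both proofs are in Appendix C.

### B. Reconstruction algorithms

Write (1) as $\mathcal SC=b$. The singular value projection algorithm [15], adopted in [1], iterates
$$C'\leftarrow\Pi_J\big(C'-\eta\,\mathcal S^{T}(\mathcal SC'-b)\big),$$
where $\Pi_J$ is best rank-$J$ approximation.

**Proposition 5.** *In the setting of Theorem 3, suppose that all $n_i\ge J$.*

*(a) If $N\ge D$ and $0<\eta<2/\|\mathcal S\|^2$, singular value projection converges geometrically to $C$ from every starting point in some neighborhood of $C$.*

*(b) If at least $\binom KJ-1$ machines emit more than $J$ spikes, then $C$ can be computed by solving linear systems in at most $\binom KJ$ unknowns.*

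Part (a) needs a good starting point, and part (b) is efficient only for small $J$. The next algorithm has neither limitation, but it needs periodic inputs and a large bias.

Assume (A1.b). Give all machines the same bias $\beta$ and the same $\Delta=\beta P$, where $P/2\pi$ is irrational, and write $\theta_i=\beta\varphi_i$. Increasing $\beta$ with $P$ fixed leaves the nominal firing rate $1/P$ unchanged. Set $\gamma=e^{\mathrm jP}$ and $\lambda_{i\ell}=e^{\mathrm j\varphi_i}\gamma^{\ell-1}$.

To a row $c\in\mathbb C^K$ we associate the polynomial $u_c$ defined by
$$u_c(e^{\mathrm jt})=e^{\mathrm jK_0t}\int_t^{t+P}c\cdot f.$$
Since $\gamma$ is not a root of unity, $c\mapsto u_c$ is a bijection onto the polynomials of degree less than $K$. For $1\le\ell<n_i$, define
$$(\mathcal S_0C')_{i\ell}=u_{c'_i}(\lambda_{i\ell}),\qquad(\mathcal S_\beta C')_{i\ell}=\lambda_{i\ell}^{K_0}\int_{t_{i\ell}}^{t_{i,\ell+1}}c'_i\cdot f.$$
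Both operators are known, and so is $\tilde b=\mathcal S_\beta C$, by (1).

The idea is to look for difference equations that all the inputs satisfy, which is a linear problem. Fix an integer $s>J$ and let
$$L=\left\lfloor\frac{s(K-1)}{s-J}\right\rfloor+1.$$
A tuple $Q=(q_0,\dots,q_{s-1})$ of polynomials of degree at most $L-K$ acts by
$$(Qu)(z)=\sum_{a=0}^{s-1}q_a(z)\,u(\gamma^az).$$
For a data array $v$, let $G(v)$ be the linear map
$$Q\mapsto\Big(\sum_{a}q_a(\lambda_{i\ell})\,v_{i,\ell+a}\Big)_{i\le I,\ \ell\le n_i-s}.$$
Norms of polynomials are Euclidean norms of their coefficients.

**Algorithm 1.** Let $r$ be the number of eigenvalues of $G(\tilde b)^*G(\tilde b)$ below $1/\beta$. Set $C^0=0$ and repeat for $m=0,1,\dots$:

1. Set $v=\tilde b+(\mathcal S_0-\mathcal S_\beta)C^m$.
2. Compute orthonormal eigenvectors $Q_1,\dots,Q_r$ for the $r$ smallest eigenvalues of $G(v)^*G(v)$.
3. Let row $i$ of $C^{m+1}$ be the $c$ that minimizes
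$$\sum_\ell|u_c(\lambda_{i\ell})-v_{i\ell}|^2+\sum_{a=1}^r\|Q_au_c\|^2.$$

**Theorem 6.** *With the inputs and machines just described, let $C=AB$, where every $J$ rows of $A$ are independent. Suppose that*
$$n_i\ge s\ \text{ for all }i,\qquad\sum_i\min(n_i-s,L)\ge JL.\tag{2}$$
*For almost every $\varphi\in(0,P)^I$ there is a finite $\beta_0$ such that, for all $\beta>\beta_0$,*
$$\|C^m-C\|\le(\beta_0/\beta)^m\|C\|.$$
*For $s=J+\lceil J\sqrt{K/I}\rceil$, condition (2) can be met by spike counts that differ by at most one and total less than $J(\sqrt I+\sqrt K)^2+I$.*

Each iteration is linear algebra on matrices of polynomial size. The constant $\beta_0$ depends on the instance, including $C$ and $\varphi$, and we do not bound it. Proposition 5 and Theorem 6 are proved in Appendix D.

### C. Interpretation

The threshold is $D=JK+J(I-J)$. Not knowing the mixture therefore costs one spike per degree of freedom of its column space, and at most one more. The distribution of the spikes is irrelevant as long as each machine emits between $J$ and $K$ of them.

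The experiment in [1] has $I=20$, $K=25$ and $J=2$, so $D=86$. Five spikes per machine determine the signals, and four do not. A common clock needs 25 samples per channel.

At the threshold, $\mathcal K(\mu)=1$ when $J=1$. When $J=2$ and every machine emits three spikes, $\mathcal K(\mu)$ is the Catalan number $\frac1{K-1}\binom{2K-4}{K-2}$. If $\mathcal K(\mu)$ is even, complex conjugation forces a second real solution. We do not determine when such a solution also satisfies (A2).

## VI. Conclusion

Under (A1)–(A3), one random initial state per machine makes the spikes as informative as generic measurements for identifying a signal in an algebraic model. This gives the recovery threshold for unknown low-rank mixtures to within one spike.

Two questions remain open: how noise is amplified near the threshold, and whether efficient decoding at these spike counts is possible for a moderate bias and a growing rank.

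## Appendix A. Independence of the Spikes: Proof of Theorem 1

We first treat one machine and drop the index $i$. By (A2), $X(t)=\beta t+\int_0^ty$ is a bijection of $\mathbb R$ with a real analytic inverse $g$. The spike times are $t_\ell(\theta)=g(\theta+(\ell-1)\Delta)$.

**Lemma 1.** *No nontrivial complex linear combination of $t_1(\theta),\dots,t_n(\theta)$ is constant on an interval.*

*Proof.* Suppose $\sum m_\ell t_\ell$ is constant, and put $m(z)=\sum m_\ell z^{\ell-1}$. By analyticity,
$$\sum_\ell m_\ell\,g'(w+(\ell-1)\Delta)=0\qquad\text{for all }w\in\mathbb R.\tag{3}$$

Under (A1.a), the function
$$u=g'-\frac1\beta=-\frac{y\circ g}{\beta(\beta+y\circ g)}$$
is nonzero, is square integrable and tends to $0$ at infinity. Letting $w\to\infty$ in (3) gives $m(1)=0$, so (3) holds with $u$ in place of $g'$. Hence $m(e^{\mathrm j\omega\Delta})\hat u(\omega)=0$ almost everywhere. Thus $m$ has infinitely many roots, and $m=0$.

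Under (A1.b), $g'$ has period $\nu\Delta$. If it were a trigonometric polynomial, $g$ would be entire and $g\circ X$ would be the identity on $\mathbb C$. Then $X$ would be entire and injective, hence affine, contradicting (A3). So infinitely many Fourier coefficients of $g'$ are nonzero. By (3), $m(e^{2\pi\mathrm jk/\nu})=0$ for infinitely many integers $k$. These roots are distinct because $\nu$ is irrational, so $m=0$. ∎

**Lemma 2.** *Under (A1.b), the functions $\theta,e^{\mathrm jt_1},\dots,e^{\mathrm jt_n}$ of $\theta$ are algebraically independent over $\mathbb C$.*

*Proof.* Write $\int_0^ty=\bar yt+p_c(e^{\mathrm jt})$, where $\bar y$ is the mean of $y$ and $p_c$ is a Laurent polynomial with $p_c(1)=0$. Equation (1) becomes
$$t_\ell=\frac{w_\ell-p_c(e^{\mathrm jt_\ell})}{\beta+\bar y}.\tag{4}$$
The field $\mathbb C(\theta,e^{\mathrm jt_1},\dots,e^{\mathrm jt_n})$ therefore contains every $t_\ell$. By Lemma 1 and Ax's theorem, its transcendence degree is at least $n+1$, which is its number of generators. ∎

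**Lemma 3.** *Under (A1.a), the functions $\theta$ and $F_k(t_\ell)$, $k\le K$, $\ell\le n$, are algebraically independent over $\mathbb C$.*

*Proof.* Work on a small complex disc of values of $\theta$, with real center, on which the $t_\ell$ are holomorphic and avoid all $\tau_k$. Put $z_\ell=e^{\mathrm j\Omega t_\ell}$. For $\varepsilon=\pm1$, let $E_{\ell k}^\varepsilon$ be a local primitive of $e^{\varepsilon\mathrm j\Omega t}/(t-\tau_k)$, evaluated at $t_\ell$. Then
$$2\pi\mathrm j\,F_k(t_\ell)=e^{-\mathrm j\Omega\tau_k}E^+_{\ell k}-e^{\mathrm j\Omega\tau_k}E^-_{\ell k}+\text{const}.\tag{5}$$

Let $\mathbb L$ be the field generated over $\mathbb C$ by all $t_\ell$, $z_\ell$ and $E^\varepsilon_{\ell k}$. It is closed under $\partial=d/d\theta$, because $\partial t_\ell=1/(\beta+y(t_\ell))\in\mathbb C(t_\ell,z_\ell)$. Its field of constants is $\mathbb C$.

We use the Kähler differentials of $\mathbb L$ over $\mathbb C$. They form an $\mathbb L$-vector space of dimension $\operatorname{trdeg}_{\mathbb C}\mathbb L$. Moreover, $da$ lies in the span of $db_1,\dots,db_r$ exactly when $a$ is algebraic over $\mathbb C(b_1,\dots,b_r)$. Let $\iota$ be contraction with $\partial$, so that $\iota\,da=\partial a$. The Lie derivative $\mathcal L=\iota d+d\iota$ satisfies $\mathcal L(a\omega)=(\partial a)\omega+a\mathcal L\omega$.

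*Step 1: invariant forms.* Define
$$\chi_\ell=\frac{dz_\ell}{z_\ell}-\mathrm j\Omega\,dt_\ell,\qquad\omega^\varepsilon_{\ell k}=dE^\varepsilon_{\ell k}-\frac{z_\ell^\varepsilon\,dt_\ell}{t_\ell-\tau_k}-\varepsilon E^\varepsilon_{\ell k}\chi_\ell.$$
All of these forms are killed by $\iota$. Direct differentiation gives
$$d\chi_\ell=0,\qquad d\omega^\varepsilon_{\ell k}=-\varepsilon\,\omega^\varepsilon_{\ell k}\wedge\chi_\ell,\tag{6}$$
so they are also killed by $\mathcal L$.

Forms that are killed by $\mathcal L$ and dependent over $\mathbb L$ are dependent over $\mathbb C$. Indeed, take a shortest relation, scale one coefficient to $1$ and apply $\mathcal L$. The resulting relation is shorter, hence trivial, so all the coefficients are constants.

*Step 2: the $\chi_\ell$ are independent over $\mathbb L$.* Otherwise $\sum b_\ell\,dz_\ell/z_\ell=dv$ for some nonzero $b\in\mathbb C^n$, where $v=\mathrm j\Omega\sum b_\ell t_\ell$. By Lemma 1, $v$ is not constant, so it has a pole along some divisor of a smooth projective model of $\mathbb L$. There $dv$ has a pole of order at least two. The left side has at most simple poles, a contradiction.

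It follows that a form in the $\mathbb L$-span of the $\chi_\ell$ that is killed by $\mathcal L$ has constant coefficients. Such a form is therefore closed.

*Step 3: all $n(2K+1)$ forms are independent over $\mathbb L$.* By Step 1, it suffices to consider a relation with constant coefficients,
$$\sum_\ell(\alpha^+_\ell+\alpha^-_\ell+b_\ell\chi_\ell)=0,\qquad\alpha_\ell^\varepsilon=\sum_ka^\varepsilon_{\ell k}\omega^\varepsilon_{\ell k}.$$
Applying $d$ gives $\sum_\ell(\alpha^+_\ell-\alpha^-_\ell)\wedge\chi_\ell=0$. Wedging with all $\chi_m$, $m\ne\ell$, shows that $\alpha^+_\ell-\alpha^-_\ell$ lies in the span of $\chi_1,\dots,\chi_n$.

By Step 2 this form is closed, and (6) gives $(\alpha^+_\ell+\alpha^-_\ell)\wedge\chi_\ell=0$. So $\alpha^+_\ell+\alpha^-_\ell\in\mathbb L\chi_\ell$. That form is then closed as well, and (6) gives $\alpha^+_\ell-\alpha^-_\ell\in\mathbb L\chi_\ell$. Hence each $\alpha^\varepsilon_\ell$ lies in $\mathbb L\chi_\ell$.

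Consequently $d\big(\sum_ka^\varepsilon_{\ell k}E^\varepsilon_{\ell k}\big)$ lies in the span of $dt_\ell$ and $dz_\ell$. As $t_\ell$ is not constant, a primitive of
$$e^{\varepsilon\mathrm j\Omega t}\sum_k\frac{a^\varepsilon_{\ell k}}{t-\tau_k}$$
is algebraic over $\mathbb C(t,e^{\mathrm j\Omega t})$, and so has finitely many branches. Each turn around $\tau_k$ adds $2\pi\mathrm j\,a^\varepsilon_{\ell k}e^{\varepsilon\mathrm j\Omega\tau_k}$ to it. Hence all $a^\varepsilon_{\ell k}$ vanish, and then all $b_\ell$ vanish by Step 2.

*Step 4: counting.* Our forms lie in $\ker\iota$, and $dt_1$ does not. Thus $\operatorname{trdeg}_{\mathbb C}\mathbb L\ge n(2K+1)+1$. By (1) and (5), $\mathbb L$ is contained in the field generated by $\theta$, the $z_\ell$ and the $E^\varepsilon_{\ell k}$. These are exactly $n(2K+1)+1$ functions, so they are algebraically independent. The lemma now follows from (5). ∎

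*Proof of Theorem 1.* Different machines depend on different variables $\theta_i$. By Lemmas 2 and 3, distinct monomials in the listed quantities are therefore linearly independent functions of $\theta$. A nonzero polynomial in them is a nonzero analytic function on $\prod_i(0,\Delta_i)$, and it vanishes only on a null set. There are countably many polynomials over a countable field. ∎

## Appendix B. Algebraic Models: Proof of Theorem 2

Let $\Bbbk_0\subset\mathbb C$ be a countable algebraically closed field containing the machine parameters and the coefficients of equations for $\mathcal M$. Choose $\theta$ as in Theorem 1 for the field $\Bbbk_0(C)$, and set $\Bbbk=\Bbbk_0(C,\theta)$. The entries of the blocks are then algebraically independent over $\Bbbk$.

We can write
$$F(t_{i\ell})=R_{i\ell}(x_{i\ell}),\tag{7}$$
where the $K$ components of $R_{i\ell}$ are Laurent polynomials over $\Bbbk$ that are linearly independent over $\mathbb C$.

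Under (A1.a), $R_{i\ell}$ is the identity. Under (A1.b), its first component is the right side of (4). The others represent $\sin(kt)/k$ and $(1-\cos kt)/k$. They are independent and vanish at $x=1$, whereas the first component takes the value $w_{i\ell}/(\beta_i+c_{i,1})\ne0$ there.

**Lemma 4.** *Let $\Bbbk'\subset\mathbb C$ be a finitely generated extension of $\Bbbk$. Suppose that for each $i\in S$ there is a nonzero $h_i\in\Bbbk'^K$ with $h_i\cdot F(t_{i\ell})=0$ for all $\ell\le n_i$. Let $x_S$ collect the blocks of these spikes. Then*
$$\operatorname{trdeg}_{\Bbbk}\Bbbk'\ \ge\ n(S)+\operatorname{trdeg}_{\Bbbk(x_S)}\Bbbk'(x_S).$$

*Proof.* Let $e\in\{K,1\}$ be the size of a block. By (7), each block satisfies a nonzero polynomial equation over $\Bbbk'$. Hence
$$\operatorname{trdeg}_\Bbbk\Bbbk'(x_S)\le\operatorname{trdeg}_\Bbbk\Bbbk'+(e-1)\,n(S).$$
By independence over $\Bbbk$, the left side equals $e\,n(S)+\operatorname{trdeg}_{\Bbbk(x_S)}\Bbbk'(x_S)$. ∎

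*Proof of (a) and (b).* Let a solution $C'$ differ from $C$ exactly in the rows of $S$. It lies in an algebraic set of dimension $d(S)$ defined over $\Bbbk$. Lemma 4, with $\Bbbk'=\Bbbk(C')$ and $h_i=c'_i-c_i$, gives
$$d(S)\ \ge\ \operatorname{trdeg}_\Bbbk\Bbbk(C')\ \ge\ n(S)+\operatorname{trdeg}_{\Bbbk(x_S)}\Bbbk(x_S,C').$$
This proves (a).

Under the hypothesis of (b), the same inequality shows that every solution is algebraic over the countable field generated by $\Bbbk$ and the blocks. The solutions form a countable algebraic set, hence a finite one. In a linear model they form an affine space, hence a single point. ∎

*Proof of (c).* Let $\rho$ be the dimension of the projection of $\mathcal M$ onto the rows outside $S$. For almost every $\xi$, the maps $\Phi$ and $\Phi_{S^c}$ have constant ranks $\dim\mathcal M$ and $\rho$ near $\xi$. The theorem on generic fibers also gives $d(S)=\dim\mathcal M-\rho$.

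Consider the map that sends $\xi$ to $\Phi_{S^c}(\xi)$ together with the recorded spike times of the machines in $S$. It is analytic in $(\xi,\theta)$ on the open set where (A2) holds. Its rank in $\xi$ is therefore locally constant at almost every $(\xi,\theta)$. That rank is at most $\rho+n(S)<\dim\mathcal M$.

By the constant rank theorem, its local fiber through $\xi$ is a connected manifold of larger dimension than the local fiber of $\Phi$. So $\Phi$ takes a continuum of values on it, and all of them emit the recorded spikes. ∎

## Appendix C. Unknown Factorization: Proofs of Theorem 3 and Corollary 4

For almost every $(A,B)$, assumption (A3) holds and the entries of $A$ and $B$ are algebraically independent over $\Bbbk_0$. In particular, any $J$ rows of $C$ span its row space $U$.

By Theorem 2(b), applied to one machine and the model $\mathbb C^K$, the first $K$ spikes of a machine determine its row. We may therefore assume that $n_i\le K$.

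Put $q=I-|S|$. If $q\ge J$, the rows outside $S$ determine $U$. If $q<J$, those rows are unconstrained. Hence
$$d(S)=J|S|\quad(q\ge J),\qquad d(S)=D-qK\quad(q<J).\tag{8}$$

*Proof of Theorem 3(a).* Apply Theorem 2(c) with $S=\{i\}$, or with $S$ the set of all machines. ∎

From now on, all $n_i\ge J$ and $N\ge D$. By (8), $n(S)\ge d(S)$ when $q\ge J$, and
$$n(S)-d(S)=n(S)+qK-D\ge N-D\qquad\text{when }q<J.\tag{9}$$
By Theorem 2(b), there are finitely many solutions.

*Proof of Theorem 3(b).* By (9) and Theorem 2(a), a solution $C'$ shares at least $J$ rows with $C$. All of its rows then lie in the complexification of $U$. Every matrix $C+a(C'-C)$, $a\in\mathbb C$, is thus a solution. Finiteness forces $C'=C$. ∎

*Proof of Theorem 3(c).* Send each row $c'_i$ to $[1:c'_i]\in\mathbb P^K$, and let $\overline{\mathcal M}$ be the closure of the model in $(\mathbb P^K)^I$. Spike $(i,\ell)$ defines the hyperplane
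$$\{[a:v]:(v-ac_i)\cdot F(t_{i\ell})=0\}$$
in factor $i$. We show that these $D$ hyperplanes meet $\overline{\mathcal M}$ transversally, and only at smooth points of $\mathcal M$. We then compute the intersection number.

*Location.* Let $C'$ be an intersection point that differs from $C$ exactly in the factors of $S$. Lemma 4 applies with $h_i=v_i-a_ic_i$, where each $[a_i:v_i]$ is scaled to have one coordinate equal to $1$. The shared rows have transcendence degree $D-d(S)$ over $\Bbbk_0$, and their entries lie in $\Bbbk$. Thus
$$\operatorname{trdeg}_{\Bbbk_0}\Bbbk_0(C')\ge D-d(S)+n(S)\ge D.$$
So $C'$ lies on no proper subvariety of $\overline{\mathcal M}$ defined over $\Bbbk_0$. In particular, it is neither singular nor at infinity, and $\beta_i+c'_{i,1}\ne0$ for every $i$.

*Transversality.* Let $\Bbbk_1$ be generated over $\Bbbk_0$ by $\theta$ and the recorded blocks. By Theorem 1, $C$ still has transcendence degree $D$ over $\Bbbk_1$. Define a rational map $\Psi:\mathcal M\dashrightarrow\mathbb C^D$ over $\Bbbk_1$ by
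$$\Psi_{i\ell}(C')=c'_i\cdot x_{i\ell}\ \text{ under (A1.a)},\qquad\Psi_{i\ell}(C')=\frac{w_{i\ell}-p_{c'_i}(x_{i\ell})}{\beta_i+c'_{i,1}}\ \text{ under (A1.b)}.$$
Near each solution, the hyperplanes are given by $\Psi=\Psi(C)$. This fiber is finite, so $\Psi$ is dominant. Since $C$ is a generic point of $\mathcal M$ over $\Bbbk_1$, the value $\Psi(C)$ satisfies no nonzero polynomial over $\Bbbk_1$. By the algebraic Sard theorem, it is a regular value of $\Psi$ on the smooth locus.

*Intersection number.* This step is classical Schubert calculus [16, §§3.1, 14.7]. Let $\mathcal U$ be the tautological bundle on the Grassmannian of $J$-planes in $\mathbb C^K$. The fiber product of $I$ copies of the bundle of lines $\mathbb P(\mathcal O\oplus\mathcal U)$ maps birationally onto $\overline{\mathcal M}$, because a matrix of rank $J$ has a unique row space.

On each copy, the $n_i$-th power of the hyperplane class pushes forward to the Segre class $s_{n_i-J}(\mathcal U)$. This is the special Schubert class $\sigma_{\mu_i}$. The number of solutions is therefore $\int\prod_i\sigma_{\mu_i}$, which equals $\mathcal K(\mu)$ by Pieri's rule. ∎

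*Proof of Corollary 4.* Eliminating the initial states leaves the equations
$$(c'_i-c_i)\cdot\big(F(t_{i\ell})-F(t_{i1})\big)=0,\qquad2\le\ell\le n_i.$$
Adjoin the blocks $x_{i1}$ to $\Bbbk$, and replace $R_{i\ell}$ by $R_{i\ell}-F(t_{i1})$. The components remain linearly independent. This is clear under (A1.a). Under (A1.b), evaluate at $x=x_{i1}$: the first component equals $(\ell-1)\Delta_i/(\beta_i+c_{i,1})\ne0$, while the others are independent and vanish there. Lemma 4 and the proofs of Theorems 2(a), 2(b) and 3(b) now apply with $n_i-1$ equations per machine. ∎

## Appendix D. Algorithms: Proofs of Proposition 5 and Theorem 6

*Proof of Proposition 5(a).* The tangent space at $C$ is $\mathcal T=\{AB'+A'B\}$. Its complexification is a linear model containing $C$, and its numbers $d(S)$ are again given by (8). By Theorem 2(b), $\mathcal S$ is injective on $\mathcal T$.

Near $C$, the map $\Pi_J$ is smooth, and its derivative at $C$ is the orthogonal projection $\Pi_{\mathcal T}$. The iteration thus fixes $C$ and has derivative $\Pi_{\mathcal T}(\mathrm{Id}-\eta\mathcal S^T\mathcal S)$ there. The nonzero eigenvalues of this derivative are those of its restriction to $\mathcal T$, which lie in $(-1,1)$. A fixed point with spectral radius below one attracts a neighborhood geometrically. ∎

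*Proof of Proposition 5(b).* A machine with more than $J$ spikes gives the linear equation
$$\big\langle c_i\wedge w,\ F(t_{i1})\wedge\dots\wedge F(t_{i,J+1})\big\rangle=0\tag{10}$$
in $w\in\Lambda^J\mathbb R^K$. By Laplace expansion, its coefficients involve $c_i$ only through the known numbers $c_i\cdot F(t_{i\ell})$. The line $\Lambda^JU$ satisfies (10).

Fix $B$ and add the machines one at a time. Suppose some $w\notin\Lambda^JU$ satisfies the earlier equations. A $J$-vector whose wedge with every element of $U$ vanishes lies in $\Lambda^JU$. Hence $c_i\wedge w\ne0$ for almost every row $i$ of $A$.

By (7), the left side of (10) is then a nonzero Laurent polynomial in the blocks of machine $i$. Apply Theorem 1 with a field containing the entries of $c_i$ and $w$. It shows that this polynomial does not vanish, for almost every $\theta_i$.

By Fubini's theorem, each machine therefore almost surely lowers the dimension of the solution space by one, until only $\Lambda^JU$ remains. For a nonzero solution $w$ we obtain $U=\{c:c\wedge w=0\}$. Each row is then determined within $U$ by $J$ spikes, by Theorem 2(b). ∎

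For Theorem 6 we use the standard folded Wronskian. If $u_1,\dots,u_m$ are independent polynomials, then
$$\det\big[u_a(\gamma^{b-1}z)\big]_{a,b\le m}\not\equiv0.\tag{11}$$
To see this, pass to a basis with distinct degrees. The leading coefficient is then a nonzero Vandermonde determinant.

Hence, for a fixed finite-dimensional space $W$ of polynomials and all but finitely many $z$, evaluation at $z,\gamma z,\dots,\gamma^{e-1}z$ has rank $\min(e,\dim W)$ on $W$.

**Lemma 5.** *Let $W$ be a finite-dimensional space of $I$-tuples of polynomials, and let $W_S$ consist of the tuples in $W$ that are zero outside $S$. Suppose that $\dim W_S\le\sum_{i\in S}e_i$ for all $S$. Then, for almost every $\varphi$, evaluating each component $i$ at $\lambda_{i1},\dots,\lambda_{ie_i}$ is injective on $W$.*

*Proof.* We use induction on $I$, the case $I=0$ being trivial. Let $W'$ be the kernel of the evaluations of component $I$. For $S\subset\{1,\dots,I-1\}$, the last components of $W_{S\cup\{I\}}$ form a space of dimension $\dim W_{S\cup\{I\}}-\dim W_S$. By (11), for almost every $\varphi_I$,
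$$\dim W'_{S\cup\{I\}}=\max\big(\dim W_{S\cup\{I\}}-e_I,\ \dim W_S\big)\le\sum_{i\in S}e_i.$$
Taking $S=\emptyset$ shows that deleting component $I$ is injective on $W'$. The other sets $S$ show that the image satisfies the hypothesis with $I-1$ components. ∎

*Proof of Theorem 6.* We first analyze steps 2 and 3 on the ideal data $v_0=\mathcal S_0C$. Let
$$\mathcal N=\{Q:Qu_{c_i}=0\text{ for all }i\}.$$
The tuple $(Qu_{c_i})_i$ lies in the space $W$ of products of $A$ with $J$-tuples of polynomials of degree less than $L$. This space has dimension $JL$. The space of all $Q$ has dimension $s(L-K+1)$, which exceeds $JL$ by the choice of $L$. Hence $\mathcal N\ne0$.

Since every $J$ rows of $A$ are independent, $\dim W_S=L\max(J-|S^c|,0)$. By (2), Lemma 5 applies with $e_i=n_i-s$. The entries of $G(v_0)Q$ are the values $(Qu_{c_i})(\lambda_{i\ell})$ for $\ell\le e_i$. Thus $\ker G(v_0)=\mathcal N$ for almost every $\varphi$.

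Let $V$ be the space of polynomials of degree less than $K$ that are killed by all of $\mathcal N$. It contains every $u_{c_i}$ and does not depend on $\varphi$. By (11), a nonzero $Q$ cannot kill $s$ independent polynomials, so $\dim V\le s-1\le n_i-1$. For almost every $\varphi$, the $n_i-1$ evaluations of each machine are therefore injective on $V$.

Let $\mathcal D(v)$ be the output of steps 2 and 3 with $r=\dim\mathcal N$. At $v=v_0$, each objective in step 3 is strictly convex and vanishes at $c_i$. Hence $\mathcal D(v_0)=C$.

The objective depends on $Q_1,\dots,Q_r$ only through the orthogonal projection onto their span. That projection is smooth near $v_0$, because the remaining eigenvalues of $G(v_0)^*G(v_0)$ are positive. So $\mathcal D$ is Lipschitz on a ball around $v_0$. Neither the ball nor the Lipschitz constant depends on $\beta$.

We now turn to the actual data. Dividing (1) by $\beta$ gives $t_{i\ell}=\varphi_i+(\ell-1)P+O(1/\beta)$, so $\|\mathcal S_\beta-\mathcal S_0\|=O(1/\beta)$. Exactly $\dim\mathcal N$ eigenvalues of $G(\tilde b)^*G(\tilde b)$ are then $O(\beta^{-2})$, and the others stay bounded away from zero. For large $\beta$, the algorithm therefore selects $r=\dim\mathcal N$.

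Step 1 produces
$$v=v_0+(\mathcal S_\beta-\mathcal S_0)(C-C^m).$$
Choose $\beta_0$ large enough. For $\beta>\beta_0$, induction shows that $v$ stays in the ball and that $\|C^{m+1}-C\|\le(\beta_0/\beta)\|C^m-C\|$.

Finally, (2) holds if every machine emits $s$ spikes and a further $JL$ spikes are spread as evenly as possible, since $J<I$. For the stated $s$,
$$Is<IJ+J\sqrt{IK}+I,\qquad L\le K+\frac{J(K-1)}{s-J}\le K+\sqrt{IK}.$$
Hence $Is+JL<J(\sqrt I+\sqrt K)^2+I$. ∎
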